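\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\ii}{\mathrm i}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[Universal normality for a periodic mean]{Universal normality for the periodic mean of non-ergodic Ornstein-Uhlenbeck type processes with self-similar noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the least squares estimator for a non-ergodic Ornstein-Uhlenbeck type process with periodic mean, observed on $[0,n]$. The noise is a self-similar process with stationary mixing increments, finite variance and index $H\in(\frac12,1)$. For fractional Brownian motion, Shevchenko and Woerner showed that the weight of a periodic function with zero integral is estimated at rate $\sqrt n$ with a normal limit. We prove that the same limit, with the same variance, holds for every regular noise in this class. This includes all noises generated by a white noise or a Poisson measure, and it requires neither higher moments nor a mixing rate. The normal limit is independent of the limits of the remaining components, which depend on the law of the noise. Regularity cannot be omitted: we construct a mixing self-similar noise with all moments finite for which the error is $o_{\PP}(n^{-1+\varepsilon})$ for every $\varepsilon>0$.
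\end{abstract}
\maketitle

\section{Introduction}
Drift estimation for equations with a periodic, parametric mean $L$,
\[dX_t=(L(t)+\alpha X_t)\,dt+\sigma\,dZ_t,\]
is well understood when $Z$ is a fractional Brownian motion (fBm) with index $H\in(\frac12,1)$. The least squares estimator was analysed in \cite{DFW,BEV} for $\alpha<0$, and in \cite{SW,BEF} for the non-ergodic case $\alpha>0$. In the latter case, observing $n$ periods gives the rate $e^{\alpha n}$ for $\alpha$ and $n^{1-H}$ for the coefficients of $L$. Related explosive models with other Gaussian noises are treated in \cite{EEO,MRY}.

Shevchenko and Woerner \cite{SW} found a third rate. If a basis function $\phi$ integrates to zero over the period, its coefficient is estimated at rate $\sqrt n$, with a variance given by a series of zeta values. Normality is automatic in their setting, because the leading term $n^{-1/2}\int_0^n\phi\,dZ$ is Gaussian for every $n$. Their variance calculation, however, uses only the covariance of fBm, which is shared by all standardised $H$-self-similar processes with stationary increments. This raises a question: \emph{does the normal limit come from the Gaussian noise, or does it hold throughout this class?}

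Results for non-Gaussian noise concern Hermite processes in the ergodic case \cite{NT,ST}. In particular, Shevchenko and Tudor \cite{ST} obtain a Rosenblatt limit at rate $n^{1-H}$ for the least squares estimator under Rosenblatt noise. They mention that zero integrals might improve its rate, and leave this case aside.

The question is one about Fourier transforms of a stationary process at the integer frequencies. Central limit theorems at prescribed frequencies are known under additional structure, such as cumulant conditions \cite{Br}, projective conditions \cite{Wu} or subordination to a Gaussian process \cite{Ro,ILRS}. Under regularity alone, Peligrad and Wu \cite{PW} proved such a theorem for \emph{almost every} frequency; see also \cite{CC}. Bj\"orklund \cite{Bj} recently obtained a version for random measures with completely positive entropy, and an ergodic counterexample of Rudin-Shapiro type. The results of \cite{PW,CC,Bj} make no assertion about a given frequency, whereas our frequencies are fixed by the period.

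In this paper we show that self-similarity removes the exceptional set. Changing the frequency amounts to changing the observation horizon, and a small relative change of the horizon hardly affects the normalised integral. Combined with the martingale approximation of \cite{PW}, this yields normality for every regular mixing noise in the class. It also yields asymptotic independence from the rescaled noise $n^{-H}Z_{n\cdot}$, which keeps its possibly non-Gaussian law. We deduce the joint limit of the estimator at all three rates. In the other direction, we construct a mixing self-similar noise for which $\int_0^n\phi\,dZ$ has variance of order $n$, but grows more slowly in $L^1$ than every power of $n$.

Sections \ref{sec:set} and \ref{sec:con} introduce the model and the estimator. Section \ref{sec:aux} contains the convergence results for the noise, including the central limit theorem. The statements about the estimator follow in Section \ref{sec:as}, and the counterexample is constructed in the Appendix.

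\section{Setting}\label{sec:set}
Fix $H\in(\frac12,1)$. Let $(Z_t)_{t\in\R}$ be a real process with $Z_0=0$ and $\E Z_1^2=1$, such that $c^{-H}Z_{c\,\cdot}$ and $Z_{h+\cdot}-Z_h$ have the law of $Z$ for all $c>0$ and $h\in\R$. Then $Z$ is centred and $\E|Z_t-Z_s|^2=|t-s|^{2H}$, so we may take it to be continuous.

We assume that the probability space carries an invertible measure preserving map $\tau$ with $Z_t\circ\tau=Z_{t+1}-Z_1$, and we put $Uf=f\circ\tau$. Throughout, $\tau$ is \emph{mixing}: $\E[f\,U^ng]\to\E f\,\E g$ for all $f,g\in L^2$. We call such a $Z$ a \emph{mixing self-similar noise}. Following \cite{PW}, we call it \emph{regular} if in addition:
\begin{itemize}
\item[(R)] There are increasing $\sigma$-fields $\F_k=\tau^{-k}\F_0$, $k\in\mathbb Z$, such that every $Z_t$ is measurable with respect to $\bigvee_k\F_k$ and satisfies $\E[Z_t\mid\bigcap_k\F_k]=0$.
\end{itemize}
The filtration need not be compatible with scaling, and $Z$ need not be adapted.

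\begin{remark}\label{r:ex}
Suppose that $Z$ is a functional of a two-sided L\'evy process, or of a time-homogeneous Poisson measure, and that $\tau$ is the time shift of this driving noise. Then $\tau$ is mixing, and (R) holds by Kolmogorov's zero-one law. This covers the Hermite processes of all orders, the generalised Hermite processes of \cite{BT}, self-similar processes with infinite chaos expansions, and Poisson random wavelet expansions \cite{Chi} with finite variance.
\end{remark}

We write $\|\cdot\|$ for the norm of $L^2(\PP)$, $\chi(x)=e^{2\pi\ii x}$ and $\hat f(\omega)=\int f(t)\chi(-\omega t)\,dt$. The Wiener integral extends from step functions to $L^1(\R)\cap L^2(\R)$ by the isometry
\begin{equation}\label{e:iso}
\begin{split}
\Big\|\int f\,dZ\Big\|^2&=H(2H-1)\iint f(s)\overline{f(t)}\,|t-s|^{2H-2}\,ds\,dt\\
&=\kappa_H\int|\hat f(\omega)|^2|\omega|^{1-2H}\,d\omega,
\end{split}
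\end{equation}
where $\kappa_H=(2\pi)^{1-2H}\Gamma(2H+1)\sin(\pi H)$. For a $C^1$ function on an interval it is given by integration by parts.

Let $L_0^2$ be the space of real $1$-periodic functions $\phi$ with $|\phi|_2^2:=\int_0^1\phi^2<\infty$ and $\int_0^1\phi=0$. Denote their Fourier coefficients by $c_j(\phi)$, and set
\[V_T(\phi)=\frac1{\sqrt T}\int_0^T\phi\,dZ,\qquad
v(\phi,\psi)=\kappa_H\sum_{j\ne0}\frac{c_j(\phi)\overline{c_j(\psi)}}{|j|^{2H-1}},\qquad v(\phi)=v(\phi,\phi).\]

We observe on $[0,n]$, $n\in\mathbb N$, the solution of
\begin{equation}\label{e:sde}
X_t=x_0+\int_0^t(L(s)+\alpha X_s)\,ds+\sigma Z_t,\qquad L=\mu^T\Phi.
\end{equation}
Here $x_0\in\R$, $\sigma>0$, and $\Phi=(\phi_1,\dots,\phi_p)^T$ consists of known bounded $1$-periodic functions which are orthonormal in $L^2([0,1])$. The unknown parameter is $\vartheta=(\mu,\alpha)\in\R^p\times(0,\infty)$. Finally, put
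\[\xi_t=\int_t^\infty e^{-\alpha(s-t)}dZ_s,\qquad
\tilde\xi=x_0+\int_0^\infty e^{-\alpha s}L(s)\,ds+\sigma\xi_0,\]
\[\eta_n=\int_{-\infty}^ne^{-\alpha(n-s)}dZ_s=U^n\eta_0 .\]

\section{Construction of the estimator}\label{sec:con}
We use the estimator of \cite{SW}, namely $\hat\vartheta_n=(\hat\mu_n,\hat\alpha_n)=Q_n^{-1}P_n$ with
\[P_n=\begin{pmatrix}\int_0^n\Phi\,dX\\ \frac12(X_n^2-x_0^2)\end{pmatrix},\qquad
Q_n=\begin{pmatrix}nI_p&a_n\\a_n^T&b_n\end{pmatrix},\]
where $a_n=\int_0^n\Phi X\,dt$ and $b_n=\int_0^nX^2dt$. The integral $\int_0^n\Phi\,dX$ is defined through \eqref{e:sde}. It is a limit in probability of integrals of step functions, and hence a function of the observations. The last entry of $P_n$ is the limit in probability of the Riemann sums of $\int_0^nX\,dX$, since $Z$ has zero quadratic variation. For fBm it is the Young integral. If $Q_n$ is singular, we set $\hat\vartheta_n=0$.

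\begin{proposition}\label{p:rep}
Let $S_n=\int_0^n\Phi\,dZ$, $D_n=b_n-|a_n|^2/n$ and
\[R_n=\tfrac12(X_n^2-x_0^2)-\int_0^nX(L+\alpha X)\,dt.\]
If $D_n\neq0$, then
\[\hat\alpha_n-\alpha=\frac{R_n-\sigma a_n^TS_n/n}{D_n},\qquad
n(\hat\mu_n-\mu)=\sigma S_n-a_n(\hat\alpha_n-\alpha).\]
\end{proposition}
\begin{proof}
We have $\det Q_n=n^pD_n$, and $P_n-Q_n\vartheta$ has the components $\sigma S_n$ and $R_n$. Eliminating $\hat\mu_n-\mu$ from $Q_n(\hat\vartheta_n-\vartheta)=P_n-Q_n\vartheta$ gives the claim.
\end{proof}

\section{Auxiliary convergence results}\label{sec:aux}
The first three lemmas do not use (R). We start with the variance calculation of \cite{SW}, in Fourier form and with a uniform bound.

\begin{lemma}\label{l:var}
For $\phi\in L_0^2$ and $a<b$ we have $\|\int_a^b\phi\,dZ\|^2\le C(1+b-a)|\phi|_2^2$, where $C$ depends only on $H$. Moreover, $\|V_T(\phi)\|^2\to v(\phi)$ as $T\to\infty$.
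\end{lemma}
\begin{proof}
By \eqref{e:iso}, the integral over an interval of length at most one has norm at most $C|\phi|_2$. The integrals over two full periods at distance $k\ge2$ have covariance
\[H(2H-1)\int_0^1\!\!\int_0^1\phi(s)\phi(t)\big(|k+t-s|^{2H-2}-k^{2H-2}\big)\,ds\,dt.\]
This is bounded in modulus by $Ck^{2H-3}|\phi|_2^2$, which is summable. The bound follows.

In view of this bound, it suffices to prove the convergence for trigonometric polynomials and $T=n\in\mathbb N$. The function $g(\omega)=|\widehat{\phi1_{[0,1]}}(\omega)|^2|\omega|^{1-2H}$ is then continuous with $g(0)=0$, and it is $O(|\omega|^{-2})$ at infinity. Its periodisation is therefore continuous, and Fej\'er's theorem gives
\[\|V_n(\phi)\|^2=\kappa_H\int g(\omega)\,\frac1n\Big|\sum_{k=0}^{n-1}\chi(k\omega)\Big|^2d\omega\to\kappa_H\sum_{j\in\mathbb Z}g(j)=v(\phi).\qedhere\]
\end{proof}

Next we show that $X$ really explodes. In the Gaussian case this is immediate, but here it needs an argument. For related results on the atoms of $Z_1$, see \cite{OV}.

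\begin{lemma}\label{l:atom}
The law of $\xi_0$ has no atoms. In particular, $\tilde\xi\ne0$ almost surely.
\end{lemma}
\begin{proof}
The process $\xi_t=\alpha e^{\alpha t}\int_t^\infty e^{-\alpha s}Z_s\,ds-Z_t$ is stationary and continuous, and
\begin{equation}\label{e:xi}
Z_t=\xi_0-\xi_t+\alpha\int_0^t\xi_s\,ds,\qquad t\in\R.
\end{equation}
Fix $c\in\R$ and let $I_t=1_{\{\xi_t=c\}}$. By stationarity and the continuity of translations in $L^1$,
\[\E|I_h-I_0|=\E\int_0^1|I_{t+h}-I_t|\,dt\to0\qquad(h\to0).\]
Hence, for fixed $t_1,\dots,t_d$, the probability of $\{\xi_0=\xi_{ht_1}=\dots=\xi_{ht_d}=c\}$ tends to $\PP(\xi_0=c)$ as $h\downarrow0$. On this event $h^{-H}Z_{ht_l}=\alpha h^{-H}\int_0^{ht_l}\xi_s\,ds$, and the right-hand side tends to zero almost surely because $H<1$. By self-similarity, $\PP(\max_l|Z_{t_l}|\le\varepsilon)\ge\PP(\xi_0=c)$ for every $\varepsilon>0$.

Letting $\varepsilon\downarrow0$ and exhausting the rationals gives $\PP(Z\equiv0)\ge\PP(\xi_0=c)$. The event $\{Z\equiv0\}$ is $\tau$-invariant and has probability less than one, so it is a null event.
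\end{proof}

\begin{lemma}\label{l:exp}
Almost surely, $S_n=o(n)$, $D_n>0$ for large $n$, and
\[e^{\alpha n}(\hat\alpha_n-\alpha)=\Big(\frac{2\alpha\sigma}{\tilde\xi}+o(1)\Big)\eta_n+o(1),\qquad
n(\hat\mu_n-\mu)=\sigma S_n+O(1+|\eta_n|).\]
\end{lemma}
\begin{proof}
The first claim is the ergodic theorem for $S_n=\sum_{k=0}^{n-1}U^kS_1$. Write
\[X_t=e^{\alpha t}\tilde\xi-Y_t,\qquad Y_t=\int_t^\infty e^{-\alpha(s-t)}L(s)\,ds+\sigma\xi_t .\]
Then $\sup_t\|Y_t\|<\infty$, and $\sigma\,dZ=-dY+(\alpha Y-L)\,dt$ by \eqref{e:xi}. We insert this decomposition into $R_n$. The terms containing $\tilde\xi^2$ cancel, and the coefficient of $\tilde\xi$ is
\[Y_0-e^{\alpha n}Y_n+\int_0^ne^{\alpha t}(2\alpha Y_t-L(t))\,dt=\sigma\int_0^ne^{\alpha t}dZ_t=\sigma(e^{\alpha n}\eta_n-\eta_0).\]
Thus $R_n=\sigma\tilde\xi(e^{\alpha n}\eta_n-\eta_0)+r_n$, where
\[r_n=\tfrac12(Y_n^2-Y_0^2)+\int_0^nY(L-\alpha Y)\,dt.\]
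Both $|r_n|$ and $\int_0^nY^2dt$ have expectation $O(n)$, so they are almost surely $O(n^3)$ by the Borel-Cantelli lemma. The triangle inequality in $L^2([0,n])$ now gives $e^{-2\alpha n}b_n\to\tilde\xi^2/(2\alpha)$. Also $|a_n|\le C\int_0^n|X|\,dt=O(e^{\alpha n})$. Therefore $e^{-2\alpha n}D_n\to\tilde\xi^2/(2\alpha)$, which is positive by Lemma \ref{l:atom}. Both expansions follow from Proposition \ref{p:rep}.
\end{proof}

We turn to the central limit theorem. For $\lambda\in[1,2]$ let
\[V_n^\lambda=\lambda^{H-1/2}\,n^{-1/2}\int_0^n\phi(\lambda t)\,dZ_t .\]
Replacing $Z$ by $\lambda^HZ_{\cdot/\lambda}$, which has the same law, shows that
\begin{equation}\label{e:scale}
\big(V_{\lambda n}(\phi),\,(\lambda n)^{-H}Z_{\lambda n\,\cdot}\big)\overset d=\big(V_n^\lambda,\,n^{-H}Z_{n\,\cdot}\big).
\end{equation}
The second component on the right does not depend on $\lambda$, which will give the asymptotic independence.

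The next lemma is a variant of the frequency-averaged theorem of \cite{PW}, and it uses their martingale approximation. We give a proof because we need all harmonics of two frequencies at once. We rely on the following consequence of \cite[Theorem 2.3]{McL}. If real martingale differences $M_k$ satisfy $\E\max_{k<n}M_k^2=o(n)$, and $n^{-1}\sum_{k<n}M_k^2$ converges in $L^1$ to a constant $s^2$, then $n^{-1/2}\sum_{k<n}M_k\to N(0,s^2)$ in law.

\begin{lemma}\label{l:two}
Assume (R). Let $\phi\in L_0^2$ be a trigonometric polynomial, $v=v(\phi)$ and $\Xi_n^\lambda=e^{\ii V_n^\lambda}-e^{-v/2}$. Then
\[\int_1^2\!\!\int_1^2\Big|\E\big[\Xi_n^\lambda\,\overline{\Xi_n^{\lambda'}}\big]\Big|\,d\lambda\,d\lambda'\to0 .\]
\end{lemma}
\begin{proof}
Write $\phi(t)=\sum_{0<|j|\le J}c_j\chi(jt)$ and $A_n(\omega)=n^{-1/2}\sum_{k=0}^{n-1}\chi(k\omega)U^k$. Then
\[V_n^\lambda=\sum_jA_n(j\lambda)f_j^\lambda,\qquad f_j^\lambda=\lambda^{H-1/2}c_j\int_0^1\chi(j\lambda t)\,dZ_t.\]

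\emph{Step 1: truncation.} Let $\pi_r=\E[\,\cdot\mid\F_r]-\E[\,\cdot\mid\F_{r-1}]$, so that $U\pi_r=\pi_{r+1}U$. Put $K_m=\sum_{|r|\le m}\pi_r$ and
\[V_{n,m}^\lambda=\sum_jA_n(j\lambda)K_mf_j^\lambda,\]
which is real. For a fixed $f\in L^2$ and an integer $j\ne0$, orthogonality of the characters gives $\int_1^2\|A_n(j\lambda)f\|^2d\lambda=\|f\|^2$.

To handle the dependence of $f_j^\lambda$ on $\lambda$, expand $\chi(j\lambda t)$ in its power series. The variables $z_l=\int_0^1t^l\,dZ_t$ satisfy $\|z_l\|\le1$ by \eqref{e:iso}. Minkowski's inequality yields, for every $n$,
\begin{equation}\label{e:eps}
\begin{split}
&\Big(\int_1^2\|V_n^\lambda-V_{n,m}^\lambda\|^2d\lambda\Big)^{1/2}\\
&\qquad\le\sqrt2\sum_j|c_j|\sum_{l\ge0}\frac{(4\pi J)^l}{l!}\|z_l-K_mz_l\|=:\varepsilon_m .
\end{split}
\end{equation}
By (R) and martingale convergence, $K_mz_l\to z_l$ for each $l$. Hence $\varepsilon_m\to0$ by dominated convergence.

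\emph{Step 2: martingale approximation.} Fix $m$ and define
\[d_j^\lambda=\sum_{|r|\le m}\chi(-rj\lambda)U^{-r}\pi_rf_j^\lambda,\qquad
M_k^\lambda=\sum_j\chi(kj\lambda)U^kd_j^\lambda .\]
We have $\pi_0d_j^\lambda=d_j^\lambda$ and $d_{-j}^\lambda=\overline{d_j^\lambda}$, so the $M_k^\lambda$ are real martingale differences for $(\F_k)$. By telescoping, $\|A_n(\omega)(f-\chi(-r\omega)U^{-r}f)\|\le2|r|\|f\|/\sqrt n$. Therefore
\begin{equation}\label{e:mart}
\Big\|V_{n,m}^\lambda-n^{-1/2}\sum_{k=0}^{n-1}M_k^\lambda\Big\|\to0\qquad(n\to\infty).
\end{equation}

Suppose that $1,\lambda,\lambda'$ are rationally independent, as is the case for almost every pair. Let $q,q'\in\{-1,0,1\}$ and $M_k=qM_k^\lambda+q'M_k^{\lambda'}$. Since $|M_k|\le U^kd^*$ for a fixed $d^*\in L^2$, we have $\E\max_{k<n}M_k^2=o(n)$.

The average $n^{-1}\sum_{k<n}M_k^2$ is a finite sum of terms $n^{-1}\sum_{k<n}\chi(k\omega)U^kf$ with $f\in L^1$, where $\omega$ has one of the forms
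\[(j+j')\lambda,\qquad(j+j')\lambda',\qquad j\lambda+j'\lambda'.\]
A mixing map has no non-constant eigenfunctions. By the mean ergodic theorem and the density of $L^2$ in $L^1$, such a term therefore converges in $L^1$ to $\E f$ if $\omega\in\mathbb Z$, and to zero otherwise. An integer occurs only in the first two forms with $j'=-j$. So the limit is $q^2v_m(\lambda)+q'^2v_m(\lambda')$, where $v_m(\lambda)=\sum_j\|d_j^\lambda\|^2$. With \eqref{e:mart} we obtain $\|V_{n,m}^\lambda\|^2\to v_m(\lambda)$ and
\begin{equation}\label{e:cf}
\E\exp\big(\ii qV_{n,m}^\lambda+\ii q'V_{n,m}^{\lambda'}\big)\to\exp\big(-\tfrac12q^2v_m(\lambda)-\tfrac12q'^2v_m(\lambda')\big).
\end{equation}

\emph{Step 3: removing the truncation.} By \eqref{e:scale} and Lemma \ref{l:var}, $\|V_n^\lambda\|^2\to v$ for every $\lambda$. Fatou's lemma and \eqref{e:eps} then give $\int_1^2|\sqrt{v_m(\lambda)}-\sqrt v|\,d\lambda\le\varepsilon_m$. The functions $e^{\ii x}$ and $e^{-x^2/2}$ are $1$-Lipschitz, so \eqref{e:eps} and \eqref{e:cf} imply
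\[\limsup_{n\to\infty}\int_1^2\!\!\int_1^2\Big|\E e^{\ii qV_n^\lambda+\ii q'V_n^{\lambda'}}-e^{-(q^2+q'^2)v/2}\Big|\,d\lambda\,d\lambda'\le4\varepsilon_m .\]
Let $m\to\infty$, expand the product $\Xi_n^\lambda\overline{\Xi_n^{\lambda'}}$, and use $(q,q')=(1,-1),(1,0),(0,-1)$.
\end{proof}

We can now pass to the prescribed frequency.

\begin{theorem}\label{t:clt}
Let $Z$ be a regular mixing self-similar noise and $\psi_1,\dots,\psi_d\in L_0^2$. Then, in the sense of finite-dimensional distributions,
\[\big(V_n(\psi_1),\dots,V_n(\psi_d),\,n^{-H}Z_{n\,\cdot}\big)\overset d\to(N,Z),\]
where $N$ is a centred normal vector with covariance $(v(\psi_k,\psi_l))_{k,l}$ which is independent of $Z$.
\end{theorem}
\begin{proof}
Fix $\phi\in L_0^2$ and real numbers $\beta_l,t_l$, finitely many. Put
\[G_T=T^{-H}\sum_l\beta_lZ_{Tt_l},\qquad
\Delta(T)=\E\big[(e^{\ii V_T(\phi)}-e^{-v(\phi)/2})\,e^{\ii G_T}\big].\]
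The law of $G_T$ does not depend on $T$, and $V_T$ is linear in $\phi$. It is therefore enough to prove $\Delta(n)\to0$. By Lemma \ref{l:var}, $\Delta(n)$ is Lipschitz in $\phi\in L_0^2$ uniformly in $n$, so we may assume that $\phi$ is a trigonometric polynomial.

Let $0<\delta<1$. By \eqref{e:scale} we have $\Delta(\lambda n)=\E[\Xi_n^\lambda e^{\ii G_n}]$. The second factor does not depend on $\lambda$, so the Cauchy-Schwarz inequality and Lemma \ref{l:two} give
\begin{equation}\label{e:avg}
\Big|\frac1\delta\int_1^{1+\delta}\Delta(\lambda n)\,d\lambda\Big|\le\Big\|\frac1\delta\int_1^{1+\delta}\Xi_n^\lambda\,d\lambda\Big\|\to0 .
\end{equation}

On the other hand, for $1\le\lambda\le1+\delta$, Lemma \ref{l:var} yields
\begin{align*}
\|V_{\lambda n}(\phi)-V_n(\phi)\|&\le(1-\lambda^{-1/2})\|V_n(\phi)\|+n^{-1/2}\Big\|\int_n^{\lambda n}\phi\,dZ\Big\|\\
&\le C\sqrt{\delta+1/n}.
\end{align*}
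Self-similarity gives $\|G_{\lambda n}-G_n\|=\|G_\lambda-G_1\|$. Hence
\[|\Delta(\lambda n)-\Delta(n)|\le C\sqrt{\delta+1/n}+2\|G_\lambda-G_1\|.\]
Together with \eqref{e:avg}, this shows that
\[\limsup_{n\to\infty}|\Delta(n)|\le C\sqrt\delta+2\sup_{1\le\lambda\le1+\delta}\|G_\lambda-G_1\|.\]
The right-hand side tends to zero with $\delta$.
\end{proof}

The last lemma separates the two ends of the observation interval from its bulk. It uses only mixing.

\begin{lemma}\label{l:ends}
Let $|F_n|\le1$ and $\|UF_n-F_n\|\to0$. Then for all bounded random variables $f,g$,
\[\E[F_n\,f\,U^ng]-\E F_n\,\E f\,\E g\to0 .\]
\end{lemma}
\begin{proof}
Put $h_n=fU^ng-\E f\,\E g$. For fixed $k$, mixing gives
\[\lim_{n\to\infty}\E[h_n\overline{U^kh_n}]=\E[f\,\overline{U^kf}]\,\E[g\,\overline{U^kg}]-|\E f\,\E g|^2=:\gamma_k,\]
and it also gives $\gamma_k\to0$ as $|k|\to\infty$. Moreover,
\[\E[F_nU^kh_n]=\E[h_nU^{-k}F_n]=\E[F_nh_n]+o(1).\]
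Averaging over $0\le k<m$ and applying the Cauchy-Schwarz inequality, we get
\[\limsup_{n\to\infty}|\E[F_nh_n]|^2\le m^{-2}\sum_{0\le k,l<m}|\gamma_{k-l}|.\]
This tends to zero as $m\to\infty$.
\end{proof}

\section{Asymptotic properties of $\hat\vartheta$}\label{sec:as}
We first record consistency and then prove the second order limit theorem. Afterwards we examine its assumptions.

\begin{theorem}
For every mixing self-similar noise, $\hat\vartheta_n\to\vartheta$ almost surely.
\end{theorem}
\begin{proof}
The $\eta_n$ are identically distributed and square integrable, so $\eta_n=o(\sqrt n)$ almost surely by the Borel-Cantelli lemma. Now apply Lemma \ref{l:exp}.
\end{proof}

Let $\bar\Phi=\int_0^1\Phi\,dt$, and let $\Pi$ be the orthogonal projection of $\R^p$ onto $\bar\Phi^\perp$. It has rank at least $p-1$, and the components $\psi_1,\dots,\psi_p$ of $\Pi\Phi$ belong to $L_0^2$.

\begin{theorem}\label{t:main}
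For every regular mixing self-similar noise,
\[\Big(\sqrt n\,\Pi(\hat\mu_n-\mu),\ n^{1-H}(\hat\mu_n-\mu),\ e^{\alpha n}(\hat\alpha_n-\alpha)\Big)\overset d\to\sigma\Big(N,\ \bar\Phi Z',\ 2\alpha\frac{\eta'}{\xi'}\Big).\]
Here $N,Z',\eta',\xi'$ are independent, $N$ is centred normal with covariance $(v(\psi_k,\psi_l))_{k,l}$, and $Z',\eta',\xi'$ have the laws of $Z_1,\eta_0,\tilde\xi$, respectively. The joint convergence of the last two components holds without (R).
\end{theorem}

Thus the law of the noise enters the limit of $\hat\mu_n$ in at most one direction. For a Rosenblatt noise, for example, the error has a Rosenblatt limit in the direction $\bar\Phi$ and an independent normal limit on the orthogonal complement. For fBm, the last component is the non-central Cauchy limit of \cite{SW}. Its form as a ratio is familiar from explosive autoregressions \cite{An}.

\begin{proof}
Lemma \ref{l:var} gives $\|S_n-\bar\Phi Z_n\|=O(\sqrt n)=o(n^H)$, and the sequence $(\eta_n)$ is tight. By Lemma \ref{l:exp}, the vector in the statement therefore differs by $o_\PP(1)$ from
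\[\sigma\big(n^{-1/2}\Pi S_n,\ \bar\Phi\,n^{-H}Z_n,\ 2\alpha\eta_n/\tilde\xi\big).\]
For $c\in\R^p$ and $\beta\in\R$ let $F_n=\exp(\ii n^{-1/2}c^T\Pi S_n+\ii\beta n^{-H}Z_n)$. Since $US_n-S_n=U^nS_1-S_1$ and $UZ_n-Z_n=U^nZ_1-Z_1$, we have $\|UF_n-F_n\|\to0$. Theorem \ref{t:clt} identifies the limit of $\E F_n$. Lemma \ref{l:ends}, with $f=e^{\ii s\tilde\xi}$ and $g=e^{\ii t\eta_0}$ for $s,t\in\R$, then gives
\[\big(n^{-1/2}\Pi S_n,\ n^{-H}Z_n,\ \eta_n,\ \tilde\xi\big)\overset d\to(N,Z',\eta',\xi').\]
The claim follows from Lemma \ref{l:atom} and the continuous mapping theorem. For $c=0$ we have $\E F_n=\E e^{\ii\beta Z_1}$, so (R) is not needed for the last two components.
\end{proof}

\begin{corollary}\label{c:piv}
Let $c\ne0$ and $c^T\bar\Phi=0$. For every regular mixing self-similar noise,
\[\frac{\sqrt n\;c^T(\hat\mu_n-\mu)}{\sigma\sqrt{v(c^T\Phi)}}\overset d\to N(0,1).\]
In particular, this applies to the weight of each basis function with zero integral.
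\end{corollary}
\begin{proof}
We have $\Pi c=c$, and $v(c^T\Phi)>0$ because $c^T\Phi$ is a non-zero element of $L_0^2$.
\end{proof}

By Lemma \ref{l:var}, $v(\phi)$ is the limit of the variances computed in the proof of \cite[Proposition 5.4]{SW}, that is, $H(2H-1)$ times the zeta series given there. Asymptotic confidence intervals based on this variance thus remain valid for all the noises in Remark \ref{r:ex}.

One might expect mixing, or at least mixing together with higher moments, to be enough for Corollary \ref{c:piv}. In fact even the rate can change.

\begin{theorem}\label{t:counter}
For every $H\in(\frac12,1)$ there is a mixing self-similar noise with all moments finite such that
\begin{equation}\label{e:small}
\E\Big|\int_0^n\phi\,dZ\Big|\le C_\varepsilon|\phi|_2\,n^\varepsilon\qquad\text{for all }\phi\in L_0^2,\ n\ge1,\ \varepsilon>0 .
\end{equation}
For this noise, $n^{1-\varepsilon}\,\Pi(\hat\mu_n-\mu)\to0$ in probability for every $\varepsilon>0$, every basis $\Phi$ and every $\vartheta$.
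\end{theorem}
\begin{proof}
Take the noise of Proposition \ref{p:noise} in the Appendix. We may assume $\varepsilon<H-\frac12$. By self-similarity,
\[\E\Big|\int_0^n\chi(jt)\,dZ_t\Big|=|j|^{-H}\,\E\Big|\int_0^{|j|n}\chi(t)\,dZ_t\Big|\le C_\varepsilon|j|^{\varepsilon-H}n^\varepsilon\qquad(j\ne0).\]
By \eqref{e:iso}, the Fourier series of $\phi$ may be integrated term by term. Since $2(H-\varepsilon)>1$, we have $\sum_{j\ne0}|c_j(\phi)||j|^{\varepsilon-H}\le C_\varepsilon|\phi|_2$, which proves \eqref{e:small}. Finally, $n\Pi(\hat\mu_n-\mu)=\sigma\Pi S_n+O_\PP(1)$ by Lemma \ref{l:exp}. Apply \eqref{e:small} with $\varepsilon/2$.
\end{proof}

\begin{remark}
Self-similarity in Theorem \ref{t:clt} cannot be replaced by the covariance of fBm either. The following example is in the spirit of \cite{He}. Choose even real functions $\beta_k\in C_c^\infty(\R\setminus\mathbb Z)$ with $\sum_k\beta_k^2=1$ on $\R\setminus\mathbb Z$. Define real Schwartz functions $h_k$ by $\hat h_k(\omega)=\sqrt{\kappa_H}\,|\omega|^{1/2-H}\beta_k(\omega)$. For independent Poisson processes $\mathcal N_k$ on $\R$ with intensities $\rho_k>0$, put
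\[Z_t=\sum_k\rho_k^{-1/2}\sum_{x\in\mathcal N_k}\int_0^th_k(s-x)\,ds .\]
The summands are centred, and by Plancherel's theorem the series converges in $L^2$ and satisfies \eqref{e:iso}. The increments are stationary, and mixing and (R) hold as in Remark \ref{r:ex}.

Since $\hat h_k$ vanishes on $\mathbb Z$, we have $\int_\R\phi(s)h_k(s-x)\,ds=0$ for bounded $1$-periodic $\phi$. For $x\in[0,n]$ we may thus replace the integral over $[0,n]$ by minus the integral over its complement. For given $u$, the set of $x$ for which exactly one of $x$ and $x+u$ lies in $[0,n]$ has measure at most $2|u|$. Hence
\[\E\Big|\int_0^n\phi\,dZ\Big|\le2\sup|\phi|\sum_k\rho_k^{1/2}\int|u\,h_k(u)|\,du .\]
If $\rho_k$ decreases fast enough, this is finite, and so $V_n(\phi)\to0$ in probability.
\end{remark}

\section{Appendix}
Here we construct the noise used in Theorem \ref{t:counter}. We superpose pulses at all scales, as in \cite{CGM,Chi}. The pulses are built by repetition with random spacings and phases. This borrows from Ornstein's rank-one construction \cite{Or} and from the $L^1$ estimates for the associated Riesz products in \cite{Bo}.

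Let $\ell_k=2^kk!$. Take independent random variables $u_k$, $k\ge0$, uniform on $[0,1]$, and $s_k$, $k\ge1$, uniform on $[\ell_{k-1},2\ell_{k-1}]$. Fix a non-zero real $g\in C_c^\infty((0,1))$ and define
\[w_0=\chi(u_0)g,\qquad w_k(t)=\sum_{j=0}^{k-1}\chi(ju_k)\,w_{k-1}(t-js_k).\]
By induction, $w_k$ is supported in $(0,\ell_k)$. It consists of $k!$ translates of $g$ on disjoint unit intervals, each multiplied by a number of modulus one.

Let $\nu_k$ be the image of $(k!)^{-1}dx\otimes\PP$ under $y=\operatorname{Re}w_k(x+\cdot)$, $x\in\R$. This $\sigma$-finite measure is invariant under translations of $y$ and under $y\mapsto-y$.

\begin{lemma}\label{l:pulse}
The following statements hold with constants independent of $k$.
\begin{enumerate}
\item For $q\ge1$, $\int|y(t)-y(0)|^q\,d\nu_k\le C_q\min(1,|t|^q)$. For $0<t<1$,
\[\int|y(t)-y(0)|^2\,d\nu_k\ge\frac12\int_0^{1-t}|g(x+t)-g(x)|^2dx.\]
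\item $\rho(t):=\sup_k\int|y(0)y(t)|\,d\nu_k\to0$ as $|t|\to\infty$.
\item For $\omega,b>0$ let $J_k(\omega,b)=\int\big|\int_0^b\chi(\omega s)y'(s)\,ds\big|\,d\nu_k$. Then $J_k(\omega,b)\le C(1+\omega b)$. If $b\le\ell_k$, then for every $\varepsilon>0$,
\[J_k(\omega,b)\le C_\varepsilon\min(1,\omega^{-1})(1+b^\varepsilon).\]
\end{enumerate}
\end{lemma}
\begin{proof}
(1) The translates of $g$ are disjoint, so for all $t$ and each derivative of order $d\ge0$,
\begin{equation}\label{e:mom}
\int|y^{(d)}(t)|^q\,d\nu_k\le\int_0^1|g^{(d)}|^q\,dx.
\end{equation}
The cases $d=0,1$ give the upper bound. For the lower bound, keep only those $x$ for which $x$ and $x+t$ lie in the same one of the $k!$ unit intervals, and average over $u_0$.

(2) Put $\rho_k(t)=(k!)^{-1}\E\int|w_k(x)w_k(x+t)|\,dx$, so that $\rho\le\sup_k\rho_k$. We have $\int\rho_k=k!\,\|g\|_{L^1}^2$. Since $s_k$ is independent of $w_{k-1}$,
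\[\rho_k(t)=\rho_{k-1}(t)+\frac1k\sum_{j\ne j'}\E\,\rho_{k-1}\big(t+(j-j')s_k\big),\]
where $0\le j,j'<k$. The density of $(j-j')s_k$ is at most $1/\ell_{k-1}$. Hence
\[\rho_k(t)-\rho_{k-1}(t)\le k\,2^{1-k}\|g\|_{L^1}^2.\]
If $|t|\ge\ell_m$, then $\rho_k(t)=0$ for $k\le m$, and so $\rho(t)\le\|g\|_{L^1}^2\sum_{k>m}k2^{1-k}$.

(3) The first bound follows from integration by parts and \eqref{e:mom}. For the second, fix $d\in\{1,2\}$ and set
\[B_k=\sup_{I,\,\omega}\E\Big|\int_I\chi(\omega t)\,w_k^{(d)}(t)\,dt\Big|,\]
where the supremum is over all intervals $I$ and all $\omega\in\R$.

Condition on $s_k$. The interval $I$ contains a run of consecutive blocks $js_k+(0,\ell_{k-1})$ and meets at most two further blocks. Each of these two contributes at most $B_{k-1}$. The run contributes
\[\sum_{j\in\text{run}}\chi\big(j(u_k+\omega s_k)\big)\cdot\int_\R\chi(\omega t)\,w_{k-1}^{(d)}(t)\,dt.\]
The two factors are conditionally independent. The mean modulus of the first is at most $2\int_0^{1/2}\min(k,\frac1{2u})\,du=1+\log k$. Thus
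\begin{equation}\label{e:B}
B_k\le(3+\log k)B_{k-1},\qquad B_0\le\|g^{(d)}\|_{L^1}.
\end{equation}

Let $m\le k$ be the smallest index with $b\le\ell_m$. The function $w_k$ is a sum of $k!/m!$ translates of $w_m$ with factors of modulus one. The set of $x$ for which $[x,x+b]$ meets $(0,\ell_m)$ has length $\ell_m+b$. The triangle inequality and the translation invariance of $dx$ therefore give
\[\int\Big|\int_0^b\chi(\omega s)y^{(d)}(s)\,ds\Big|\,d\nu_k\le\frac{\ell_m+b}{m!}B_m\le2^{m+1}B_m\le C_\varepsilon(1+b^\varepsilon).\]
The last step holds because $2^mB_m\le\exp(Cm\log\log m)$ for large $m$ by \eqref{e:B}, while $b>(m-1)!$ for $m\ge1$.

For $\omega\le1$, the case $d=1$ is the claim. For $\omega>1$, integrate by parts to gain the factor $(2\pi\omega)^{-1}$. Then use the case $d=2$ for the integral and \eqref{e:mom} for the boundary terms.
\end{proof}

\begin{proposition}\label{p:noise}
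There is a mixing self-similar noise with all moments finite such that $\E|\int_0^T\chi(t)\,dZ_t|\le C_\varepsilon T^\varepsilon$ for all $T\ge1$ and $\varepsilon>0$.
\end{proposition}
\begin{proof}
\emph{Construction.} Let $\mathcal N_k$ be a Poisson process of pairs $(r,y)$, $r>0$, with intensity $\Lambda_k=r^{-1}dr\otimes\nu_k$. Define
\[Z_t^k=\sum_{(r,y)\in\mathcal N_k}r^H\big(y(t/r)-y(0)\big).\]
By Lemma \ref{l:pulse}(1) and $0<H<1$, we have for every $q\ge1$
\[\int r^{qH}|y(t/r)-y(0)|^q\,d\Lambda_k\le C_q\int_0^\infty r^{qH-1}\min(1,|t/r|^q)\,dr=C_q'|t|^{qH}.\]
So the sum converges absolutely, and it is centred by symmetry. Each of its cumulants, and hence each moment, is bounded uniformly in $k$. The lower bound in Lemma \ref{l:pulse}(1) gives $\inf_k\|Z_1^k\|>0$.

The measure $r^{-1}dr$ is invariant under dilations and $\nu_k$ is invariant under translations. Hence $Z^k$ is $H$-self-similar with stationary increments. Since $\|Z_t^k-Z_s^k\|^2\le C|t-s|^{2H}$ with $2H>1$, continuous versions of the $Z^k$ are tight in $C(\R)$. Let $Z$ be a weak limit along a subsequence, realised on path space with the increment shift $\tau$. It is $H$-self-similar with stationary increments and has all moments. Its variance is positive by uniform integrability. Dividing by $\|Z_1\|$ at the end does not affect the properties proved below.

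\emph{Mixing.} Consider finite sums $F=\sum_l\beta_lZ^k_{t_l}$ and $G_h=\sum_l\beta_l'(Z^k_{t_l+h}-Z^k_h)$. They are sums over $\mathcal N_k$ of functions $f(r,y)$ and $\tilde f_h(r,y)$. The exponential formula for Poisson sums, and the inequality $|e^z-e^{z'}|\le|z-z'|$ on the left half-plane, give
\begin{align*}
\big|\E e^{\ii(F+G_h)}-\E e^{\ii F}\,\E e^{\ii G_h}\big|&\le\Big|\int(e^{\ii f}-1)(e^{\ii\tilde f_h}-1)\,d\Lambda_k\Big|\\
&\le\int|f\tilde f_h|\,d\Lambda_k .
\end{align*}
Put $t_0=0$. By the Cauchy-Schwarz inequality, Lemma \ref{l:pulse}(1) and the definition of $\rho$, the last integral is at most
\[C\int_0^\infty r^{2H-1}\min\Big(1,\ r^{-2},\ \sum_{l,l'\ge0}\rho\Big(\frac{h+t_l-t_{l'}}r\Big)\Big)\,dr .\]
This bound does not depend on $k$, so it holds for $Z$ as well. It tends to zero as $h\to\infty$, by Lemma \ref{l:pulse}(2) and dominated convergence. The variables $\exp(\ii\sum_l\beta_lZ_{t_l})$ span a dense subspace of $L^2$ on path space. Hence $\tau$ is mixing.

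\emph{The oscillatory integral.} Let $T\ge1$ and, without loss of generality, $\varepsilon<H$. Integration by parts and Fubini's theorem give
\[\int_0^T\chi(t)\,dZ_t^k=\sum_{(r,y)\in\mathcal N_k}r^H\int_0^{T/r}\chi(rs)\,y'(s)\,ds .\]
We apply the first bound of Lemma \ref{l:pulse}(3) for $r<T/\ell_k$ and the second for $r\ge T/\ell_k$:
\begin{align*}
\E\Big|\int_0^T\chi\,dZ^k\Big|&\le\int_0^\infty r^{H-1}J_k(r,T/r)\,dr\\
&\le C(1+T)(T/\ell_k)^H\\
&\qquad+C_\varepsilon\int_0^\infty r^{H-1}\min(1,r^{-1})\big(1+(T/r)^\varepsilon\big)\,dr .
\end{align*}
The first term vanishes as $k\to\infty$. The second is at most $C_\varepsilon T^\varepsilon$, because $\varepsilon<H<1$. By integration by parts, $z\mapsto|\int_0^T\chi\,dz|$ is a non-negative continuous functional on $C(\R)$. The bound therefore passes to the weak limit.
\end{proof}

\end{document}
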